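# Query Lower Bounds for Meta-Submodular Functions with Second and Higher Order Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghadiri, Santiago and Shepherd introduced $\gamma$-meta-submodular functions. Their approximation factor for maximizing a monotone one over a matroid drops from exponential to polynomial in $\gamma$ when the function is also second-order submodular. The known lower bound of $2\gamma$ for this class assumes the planted clique conjecture, and it uses functions that can be learned with $O(n^2)$ value queries.

We prove an unconditional lower bound. For fixed $\gamma>1/2$ and $\delta>0$, a $(2\gamma-\delta)$-approximation for this class requires $n^{\Omega(\log n)}$ value queries, even for supermodular functions under a cardinality constraint. This determines the optimal factor up to an additive $3$. We then consider monotone $\gamma$-meta-submodular functions whose differences of order $d+1$ are non-positive. For $d=2$ and every $d\ge4$, and for every large fixed $\gamma$, the best factor attainable with polynomially many queries is $\Theta_d(\gamma^{d-1})$. For $d=3$ we obtain the same answer for polynomial-time algorithms, under a complexity assumption. For $d=2$ we also give an $O(\gamma)$-approximation in time polynomial in $n$ and $\log\gamma$, improving the earlier $O(\gamma^2)$ bound and the $O(\gamma^{3/2})$ bound for supermodular functions.

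## 1 Introduction

The factor $e/(e-1)$ for monotone submodular maximization cannot be improved with polynomially many value queries, however much computation is allowed [13]. Much less is known about objectives with increasing returns, such as the diversity functions $f(S)=\sum_{\{i,j\}\subseteq S}A(i,j)$ used in search and feature selection.

Ghadiri, Santiago and Shepherd [8] placed both kinds of objective in one parameterized family. It is defined through discrete derivatives.

**Definition 1.** For $f:2^{[n]}\to\mathbb R$ and $S,W\subseteq[n]$, the *difference of $f$ along $W$* is
$$\Delta_Wf(S)=\sum_{I\subseteq W}(-1)^{|W\setminus I|}f\big((S\setminus W)\cup I\big).$$
Write $B_i=\Delta_{\{i\}}f$, and $A_{ij}=\Delta_{\{i,j\}}f$ for $i\ne j$, with $A_{ii}=0$. The function $f$ is *monotone* if all $B_i\ge0$, and *supermodular* if all $A_{ij}\ge0$. It is *$d$-th order submodular* if $\Delta_Wf\le0$ whenever $|W|=d+1$.

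**Definition 2** ([8]). The function $f$ is *$\gamma$-meta-submodular* ($\gamma$-MS) if
$$|S|\,A_{ij}(S)\le\gamma\,\big(B_i(S)+B_j(S)\big)$$
for all $i,j$ and all nonempty $S$.

Let $\mathcal G_\gamma^d$ be the class of non-negative, monotone, $\gamma$-MS functions that are $d$-th order submodular. The case $d=1$ is ordinary submodularity. For $\gamma\ge1$, the class $\mathcal G_\gamma^2$ contains the diversity functions of $\gamma$-semi-metrics, that is, of distances with $A(i,j)\le\gamma(A(i,k)+A(k,j))$.

For a matroid of rank $r$, local search has factor $O(\gamma^22^{4\gamma})$ on monotone $\gamma$-MS functions [8, Theorem 1]. On $\mathcal G_\gamma^2$, the proof of [8, Theorem 2] gives the factor
$$2\gamma+3+\frac{4\gamma(\gamma+1)}{r-1}+o(1).\tag{1}$$
The leading term $2\gamma$ is necessary under the planted clique conjecture [7]. However, the hard instances there are diversity functions, which are determined by their values on pairs. They leave open whether polynomially many queries could give a factor independent of $\gamma$. We show that they cannot, and we study how the optimal factor depends on $d$.

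### 1.1 Background, Notation, and Preliminary Results

Approximation factors are at least $1$, and logarithms are natural. An algorithm may query the value of any set, feasible or not. We write $S+i$ and $S-i$ for adding and removing an element.

The multilinear extension of $f$ is $F(x)=\mathbb E[f(R)]$, where $R$ contains each $i$ independently with probability $x_i$. Its mixed partial derivative in the coordinates of $W$ is $\mathbb E[\Delta_Wf(R)]$.

In the lower bounds, the cardinality bound $r$ tends to infinity with $n$. We use the normalization
$$s=|S|/r,\qquad D_W=r^{|W|}\Delta_W,$$
and abbreviate $D_{\{a\}},D_{\{a,b\}}$ to $D_a,D_{ab}$. For disjoint $S,W$, let $S_{<c}$ consist of the elements of $S$ smaller than $c$. Telescoping gives
$$D_Wf(S)=D_Wf(\emptyset)+\frac1r\sum_{c\in S}D_{W+c}f(S_{<c}).\tag{2}$$

A family of set functions is *tame* if, for all $k$ and $L$, one constant bounds $|D_Wp(S)|$ for every member $p$, every $|W|\le k$ and every $|S|\le Lr$. In particular, the constant does not depend on $n$ or $r$. Differences of a tame family, of any fixed order, are tame. The next two lemmas are proved in Appendix A.

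**Lemma 1** (Discrete chain rule). *Let $p=(p_1,\dots,p_m)$ be a tuple of tame functions, and let $\Phi:\mathbb R^m\to\mathbb R$ be a fixed smooth function. Then $\Phi(p)$ is tame. Suppose $S,W$ are disjoint, $|S|=O(r)$ and $|W|=O(1)$. Then, up to an error $O(1/r)$, the value $D_W\Phi(p)(S)$ is given by the ordinary chain rule, with $D_Ip_i(S)$ in place of each partial derivative $\partial_Ip_i$.*

**Lemma 2.** *Let $f$ be monotone and supermodular. If $(|S|+2)A_{ij}(S)\le2\gamma B_i(S)$ for all $S$ and all distinct $i,j\notin S$, then $f$ is $\gamma$-MS.*

We also need a result from extremal graph theory.

**Lemma 3** (Nikiforov [14]). *For every $\rho>0$ there is $\tau>0$ such that, for large $N$, every $N$-vertex graph with at least $\rho N^3$ triangles contains a complete tripartite subgraph with parts of size $\lfloor\tau\log N\rfloor$.*

### 1.2 Our Results

Call a class of functions *$\rho$-hard* if the following holds for some $\kappa>0$. For every large $n$ there are an integer $r$ and a distribution over functions in the class, such that every randomized algorithm making at most $n^{\kappa\log n}$ value queries finds a $\rho$-approximation to $\max\{f(S):|S|\le r\}$ with probability $o(1)$. There is no restriction on running time.

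**Theorem 1.** *For all fixed $\gamma>1/2$ and $0<\delta<2\gamma-1$, the supermodular functions in $\mathcal G_\gamma^2$ are $(2\gamma-\delta)$-hard.*

Instances of bounded rank can be solved by enumeration. Hence, for fixed $\gamma$, Theorem 1 and (1) place the approximation threshold of $\mathcal G^2_\gamma$ in the interval $[2\gamma,2\gamma+3]$. Restricting to supermodular functions and uniform matroids does not move it out of this interval.

At higher orders the lower bound grows by a factor of $\gamma$ per order.

**Theorem 2.** *For every $d\ge4$ there is $\rho_d>0$ such that, for every fixed $\gamma\ge4d$, the supermodular functions in $\mathcal G_\gamma^d$ are $\rho_d\gamma^{d-1}$-hard.*

These exponents are optimal.

**Theorem 3.** *Let $d\ge2$, $\gamma\ge1$ and $f\in\mathcal G_\gamma^d$, and consider a matroid constraint of rank $r\ge2$. Local search has factor $O_d(\gamma^{d-1}(1+\gamma/r))$. Consequently, for each fixed $\gamma$ there is a polynomial-time $O_d(\gamma^{d-1})$-approximation. For $d=2$ there is an $O(\gamma)$-approximation that runs in time polynomial in $n$ and $\log\gamma$.*

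The last statement improves the bounds $O(\gamma^2)$ and, for supermodular functions, $O(\gamma^{3/2})$ of [8]. It also refutes the suggestion in [7] that the exponent $3/2$ is optimal for semi-metric diversity.

Our query lower bound does not cover $d=3$. For that case, Appendix B gives a matching $\Omega(\gamma^2)$ bound for polynomial-time algorithms, assuming that densest subgraph is hard to approximate.

### 1.3 Techniques

Like the lower bounds in [13, 17, 18], ours compares a random function with a fixed function that agrees with it on nearly every query. Those works use symmetry to hide a valuable set. Here the higher order condition gets in the way. For $d=2$, second differences only decrease as $S$ grows, so all complementary pairs are already visible in the numbers $A_{ij}(\emptyset)$.

We therefore reveal the graph of complementary pairs, and give it $n^{\Omega(\log n)}$ essentially different near-cliques, which we call clusters. On every cluster but one, the reward for a pair falls to nearly zero once a small fraction of $r$ elements has been chosen. On the hidden cluster it persists. The difficulty is to keep the required sign conditions on *every* set. We do this in three steps.

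First, we use random points in dimension $\Theta(\log^2n)$, joined when their inner product exceeds a threshold. For most thresholds in a fixed list, any given set of size $O(r)$ contains few induced three-vertex paths. It then behaves like a disjoint union of cliques (Section 2).

Second, a power series in clique counts gives each cluster a prescribed value. Its differences can misbehave at vertices adjacent to several clusters. Such vertices are rare, so we can correct the differences of orders $d-1$, $d$ and $d+1$ in turn, with little effect on lower orders (Section 3).

Third, we average over the thresholds and add a function of $|S|$. The added function absorbs the remaining errors and supplies meta-submodularity (Section 4).

### 1.4 Additional Related Work

The closest lower bound is the planted clique hardness of [7]. Adding a function of $|S|$ to a graph objective extends the usual way of turning densest subgraph instances into diversity instances. Higher order sign conditions were studied by Foldes and Hammer [6], and second-order submodularity by Korula, Mirrokni and Zadimoghaddam [10].

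Threshold graphs on high-dimensional point sets are a standard source of gap examples; see, for instance, [4]. Our clique series is a weighted form of the dependence polynomial [5]. Manurangsi [12] also controls dense subgraphs through their complete bipartite subgraphs.

Pedramfar and Aggarwal [15] improved the factor for the continuous one-sided smooth functions of [7], with a bound that remains exponential in the parameter. Proportionally submodular functions, which are $1$-MS when monotone, are studied in [2, 16]. Metric diversity has a quasi-polynomial approximation scheme under a cardinality constraint [1]. Tight query lower bounds are known for a different parameter, the submodularity ratio [9].

## 2 Graphs with Many Hidden Clusters

Let $G$ be a graph on $[n]$. Write $N(W)$ for the common neighbourhood of $W$, with $N(\emptyset)=[n]$. Define
$$m_a(S)=r^{-2}\cdot\#\{\text{non-adjacent pairs in }S\cap N(a)\}.$$
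These functions are monotone and tame.

**Definition 3.** Let $T,Z\subseteq[n]$. Add to $G[Z]$ a clique of $r$ new vertices, each joined to $Z\cap T$ and to no other vertex of $Z$. The set $Z$ is *$\zeta$-clustered for $(G,T)$* if the resulting graph has at most $\zeta r^3$ induced three-vertex paths.

This property passes to subsets of $Z$, and from $(G,T)$ to $(G,\emptyset)$. Count the paths with no new vertex, with a new end, and with a new middle vertex. This gives, respectively:

* **(C1)** $\sum_{a\in Z}m_a(Z)\le\zeta r$.
* **(C2)** At most $\zeta r^2$ edges join $Z\cap T$ to $Z\setminus T$.
* **(C3)** At most $\zeta r^2$ pairs in $Z\cap T$ are non-adjacent.

**Lemma 4.** *Fix $L\ge1$ and $\zeta,\mu\in(0,1)$. There are constants $J,\kappa>0$ such that, for every large $n$, there are an integer $r=n^{\Omega(1)}$, fixed graphs $G_1,\dots,G_J$ on $[n]$, and random sets $T_1\subseteq\dots\subseteq T_J$ with the following properties.*

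*(a) In every outcome, each $Z$ with $|Z|\le Lr$ is $\zeta$-clustered for $(G_j,T_j)$ for all but at most $\zeta J$ indices $j$.*

*(b) With probability $1-o(1)$, we have $|T_1|\ge r$.*

*(c) For each fixed $S$ with $|S|\le Lr$, we have $\Pr[\,|S\cap T_J|>\mu r\,]\le n^{-\kappa\log n}$.*

*Proof.* Take $\tau$ from Lemma 3 with $\rho=\zeta/(54(L+1)^3)$. Put
$$J=\lceil2(L+1)^3/\zeta^2\rceil,\qquad\theta=4^{-J},\qquad\theta_j=4^{j-1}\theta,$$
$$r=\lceil n^{\theta/2}\rceil,\qquad t=\lfloor\tau\theta\log n/5\rfloor,\qquad\ell=\lfloor\theta^2t\log n/2\rfloor .$$
Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors in $\mathbb R^\ell$, and set
$$v_a=\frac{\xi_a}{(1+\theta/2)\sqrt{2\log n}}.$$
Let $w$ be an independent uniform unit vector. For $j\le J+1$, join distinct $a,b$ in $G_j$ when $\langle v_a,v_b\rangle\ge1-\theta_j$, and let $T_j=\{a:\langle v_a,w\rangle\ge1-\theta_j\}$.

*Fixing the vectors.* By Gaussian concentration, the average of $t$ given vectors $\xi_a$ has norm greater than $\sqrt{\ell/t}+\sqrt{2\log n}$ with probability at most $n^{-t}$. There are at most $n^t/t!$ choices, and $\sqrt{\ell/t}\le(\theta/2)\sqrt{2\log n}$. So with probability $1-o(1)$,
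$$\text{the average of any $t$ distinct vectors $v_a$ has norm at most }1.\tag{3}$$

Next, $(1-\theta)(1+\theta/2)\le1-\theta/2$. Given $w$, the size of $T_1$ is therefore binomial with mean at least $n^{1-(1-\theta/2)^2-o(1)}$, which is much larger than $r$. Thus $|T_1|\ge r$ with probability $1-o(1)$. By Markov's inequality, we can fix the vectors $v_a$ so that (3) holds and (b) holds over the choice of $w$.

*Proof of (a).* Suppose $x,y,z$ have norm at most $1$, and $\langle x,y\rangle,\langle y,z\rangle\ge1-\theta_j$. Expanding $\|x+z-2y\|^2\ge0$ gives
$$\langle x,z\rangle\ge1-4\theta_j=1-\theta_{j+1}.\tag{4}$$
Let $Z^+$ consist of $Z$ and $r$ new points, each carrying the vector $w$. Extend $G_j$ to $Z^+$ by the same threshold rule. This is exactly the graph in Definition 3.

Call an ordered triple $(a,b,c)$ of distinct points *bad* if $ab,bc\in G_j$ and $ac\notin G_{j+1}$. The bad triples are the triangles of a tripartite graph on three copies of $Z^+$. Suppose there are more than $\zeta r^3/2$ of them. Lemma 3 then gives three sets of size $2t$ whose product consists of bad triples.

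Each of these sets contains $t$ old points or $t$ new points. Let $x,y,z$ be the averages of the corresponding vectors. They have norm at most $1$, by (3) and $\|w\|=1$. They satisfy the hypotheses of (4) but violate its conclusion, a contradiction.

Every induced path of $G_j$ that is not a bad triple has its two ends joined in $G_{j+1}\setminus G_j$. A pair has this property for at most one $j$. Summed over all $j$, there are thus at most $(L+1)^3r^3$ such paths. Their number exceeds $\zeta r^3/2$ for at most $2(L+1)^3/\zeta\le\zeta J$ indices. This proves (a).

*Proof of (c).* Note that $\theta_J=1/4$. If a given $t$-set lies in $T_J$, its average has inner product at least $3/4$ with $w$. By (3) and the spherical cap bound $\Pr[w_1\ge u]\le e^{-\ell u^2/2}$, this has probability at most $e^{-\ell/4}$. Apply Markov's inequality to the number of $t$-subsets of $S\cap T_J$:
$$\Pr[\,|S\cap T_J|>\mu r\,]\le e^{-\ell/4}\binom{|S|}{t}\Big/\binom{\lceil\mu r\rceil}{t}\le e^{-\ell/4}(2L/\mu)^t=e^{-\Omega(\log^2n)}.\qquad\square$$

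## 3 Set Functions that Discount Clusters

Fix $d\ge2$ and $\lambda,L\ge1$. All estimates in this section are uniform in the graph $G$ and the set $T$.

### 3.1 A Series in Clique Counts

For an entire function $\phi$ with real coefficients, define
$$Q_\phi(S)=\sum_{C\subseteq S,\ C\text{ a clique of }G}\phi^{(|C|)}(0)\,r^{-|C|}.$$
The empty set counts as a clique.

**Lemma 5.** *(a) If $W$ is a clique, then $D_WQ_\phi(S)=Q_{\phi^{(|W|)}}(S\cap N(W))$. Otherwise $D_WQ_\phi=0$.*

*(b) We have $|Q_\phi(S)|\le\sum_k|\phi^{(k)}(0)|s^k/k!$. Hence $Q_\phi$ is tame.*

*(c) If $s\le L$ and $S$ contains at most $\nu r^2$ non-adjacent pairs, then $Q_\phi(S)=\phi(s)+O_{\phi,L}(\nu+1/r)$.*

*Proof.* Taking the difference along $W$ keeps exactly the cliques that contain $W$, which gives (a). There are at most $|S|^k/k!$ cliques of size $k$, which gives (b). For (c), at most $\binom k2(2\nu r^2+|S|)|S|^{k-2}$ ordered $k$-tuples from $S$ contain an equal or non-adjacent pair. The error is therefore at most
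$$\Big(\nu+\frac{s}{2r}\Big)\sum_{k\ge2}|\phi^{(k)}(0)|\frac{s^{k-2}}{(k-2)!}.\qquad\square$$

The hidden cluster will be valued by a function $\varphi$, and all other clusters by a function $\psi$. Both have vanishing derivatives of orders $0,\dots,d-1$ at zero, and
$$\varphi^{(d)}(x)=e^{-(x/\lambda)^2},\qquad\psi^{(d)}(x)=e^{-(\lambda x)^2}.$$
On $[0,\infty)$, each $\phi\in\{0,\psi,\varphi\}$ satisfies
$$\phi^{(d-1)}\le\lambda,\qquad0\le\phi^{(d)}\le1,\qquad\phi^{(d+1)}\le0.\tag{5}$$
Integration also gives
$$0\le\psi^{(k)}(x)\le x^{d-1-k}/\lambda\quad(k\le d-1),\qquad\varphi(1)\ge1/d!-1/\lambda.\tag{6}$$
Let $h=\varphi-\psi$. Then $h^{(k)}(0)=0$ for all $k\le d+1$.

Fix a smooth non-decreasing function $\omega$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $\mu\in(0,1)$, put
$$P(S)=Q_\psi(S)+\omega\Big(\frac{|S\cap T|}{\mu r}\Big)\,Q_h(S\cap T),\qquad y_W=D_WP.$$
Set $x_W=|S\cap T\cap N(W)|/r$ if $W$ is a clique contained in $T$, and $x_W=0$ otherwise.

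**Lemma 6.** *Given $\epsilon>0$, the following holds for a small enough constant $\mu$ and all large $r$. Let $Z$ be $\mu$-clustered for $(G,T)$, with $|Z|\le Lr$. Let $S,W\subseteq Z$ be disjoint, with $k=|W|\le d+1$.*

*(a) We have $|y_W(S)-D_WQ_\psi(S)-h^{(k)}(x_W)|\le\epsilon$.*

*(b) Suppose that some $c\in W$ has $m_c(Z)\le3\mu$, and let $u=|S\cap N(W)|/r$. Then $D_WQ_\psi(S)$ is within $\epsilon$ of $0$ or $\psi^{(k)}(u)$. Moreover, $y_W(S)$ is within $\epsilon$ of $0$, $\psi^{(k)}(u)$ or $\varphi^{(k)}(u)$.*

*Proof.* Constants in $O(\cdot)$ depend only on $d,\lambda,L$. Terms $o(1)$ tend to zero as $r\to\infty$ with $\mu$ fixed.

Let $x=|S\cap T|/r$. By Lemma 5, a normalized difference of $Q_h(S\cap T)$ of order $i\le d+1$ is $O(x^{d+2-i})$. The $j$-th derivative of $1-\omega(x/\mu)$ is $O(\mu^{-j})$, and it vanishes for $x\ge2\mu$. Lemma 1 therefore gives
$$D_W\big[(1-\omega(x/\mu))\,Q_h(S\cap T)\big]=O(\mu^{d+2-k})+o(1)=O(\mu)+o(1).$$
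By (C3) and Lemma 5, we also have $D_W[Q_h(S\cap T)]=h^{(k)}(x_W)+O(\mu)+o(1)$. This proves (a), with error $O(\mu)+o(1)$.

For (b), if $W$ is not a clique then $D_WQ_\psi=0$ and $x_W=0$, and we are done. Otherwise let $U=S\cap N(W)$. Since $U\subseteq Z\cap N(c)$, it contains at most $3\mu r^2$ non-adjacent pairs. Hence $D_WQ_\psi(S)=\psi^{(k)}(u)+O(\mu)+o(1)$. This also settles the case $W\not\subseteq T$, where $x_W=0$.

Now let $W\subseteq T$. Each pair between $U\cap T$ and $U\setminus T$ is either non-adjacent or counted in (C2). Thus $x_W(u-x_W)\le4\mu$, and $x_W$ is within $2\sqrt\mu$ of $0$ or of $u$. By (a), $y_W(S)$ is then within $O(\sqrt\mu)+o(1)$ of $\psi^{(k)}(u)$ or of $\varphi^{(k)}(u)$, respectively. $\square$

### 3.2 Correcting the Exceptional Vertices

Lemma 6(b) says nothing when every vertex of $W$ has a neighbourhood far from a clique. The next lemma removes this exception.

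**Lemma 7.** *Given $\epsilon\in(0,1)$, there are $\mu,\zeta_0\in(0,1)$ and a tame family $H_{G,T}$ with the following properties for large $r$.*

*(a) The function $H_{G,T}$ vanishes on sets of size less than $d$. If $|S\cap T|\le\mu r$, then $H_{G,T}(S)=H_{G,\emptyset}(S)$.*

*(b) Let $S,W$ be disjoint. Suppose $Z=S\cup W$ is $\zeta_0$-clustered for $(G,T)$ and $|Z|\le Lr$. Then $H=H_{G,T}$ satisfies*
$$\begin{array}{ll}
D_WH(S)\le\epsilon&\text{if }|W|=d+1,\\[2pt]
-\epsilon\le D_WH(S)\le1+\epsilon&\text{if }|W|=d,\\[2pt]
D_WH(S)\le\lambda+2+\epsilon&\text{if }|W|=d-1,\\[2pt]
|D_WH(S)-\varphi^{(|W|)}(x_W)|\le s^{d-1-|W|}/\lambda+\epsilon&\text{if }|W|\le d-2.
\end{array}$$

*Proof.* It suffices to obtain errors $O_{d,L}(\epsilon)$ and then rescale $\epsilon$. Take $\mu$ from Lemma 6.

*The corrections.* Let $\Theta(z)=\int_0^z(1-\omega(u-\lambda))\,du$. Then $\Theta(z)=z$ for $z\le\lambda+1$. Also $\Theta\le\lambda+2$, $0\le\Theta'\le1$ and $-O(1)\le\Theta''\le0$. Choose a smooth $\beta:\mathbb R\to[-2\epsilon,1+2\epsilon]$ with $0\le\beta'\le1$ and $\beta(z)=z$ on $[-\epsilon,1+\epsilon]$.

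For $|I|=d$, define the set functions
$$Y_I=\beta(y_I)\prod_{a\in I}\Theta'(y_{I-a}),\qquad E_I=y_I\sum_{a\in I}\big(\Theta'(y_{I-a})-1\big).$$
Then put
$$\Gamma_I=\begin{cases}\Theta(y_I)-y_I&\text{if }|I|=d-1,\\ Y_I-y_I-E_I&\text{if }|I|=d,\\ -K\prod_{a\in I}\omega(m_a/\mu)&\text{if }|I|=d+1,\\ 0&\text{otherwise.}\end{cases}$$
Here $K>0$ is a constant that bounds $y_W(S)+\sum_{I\subsetneq W}D_{W\setminus I}\Gamma_I(S)$ from above for all $|W|=d+1$ and $|S|\le Lr$. That expression does not involve $K$, and it is bounded by Lemma 1. Finally, define
$$H(S)=P(S)+\sum_{I\subseteq S}r^{-|I|}\,\Gamma_I(S\setminus I).$$

The function $P$ vanishes on sets of size less than $d$, and so $\Gamma_I(\emptyset)=0$ when $|I|=d-1$. Also, $H(S)$ depends on $T$ only through the values of $P$ on subsets of $S$. This proves (a).

*Differences of $H$.* The indicator of $I\subseteq S$ and the function $\Gamma_I(S\setminus I)$ depend on disjoint sets of coordinates. For disjoint $S,W$ we therefore have the exact formula
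$$D_WH(S)=y_W(S)+\sum_{I\subseteq S\cup W}r^{-|I\setminus W|}\,D_{W\setminus I}\Gamma_I(S\setminus I).\tag{7}$$
There are $O(r^i)$ terms with $|I\setminus W|=i$, and the functions $\Gamma_I$ are tame. Hence $H$ is tame. Note that $H$ does not depend on $\zeta_0$.

Now let $Z$ be as in (b), with $\zeta_0\le\mu$. Call $c\in Z$ *regular* if $m_c(Z)\le3\mu$. We claim:

> $(*)$ If $I\subseteq Z$ contains a regular vertex $c$ and $|I|\le d$, then $\Gamma_I$ vanishes on all subsets of $Z\setminus I$.

To see this, use Lemma 6(b) and (5). If $|I|=d-1$, then $y_I\le\lambda+1$, so $\Gamma_I=0$. If $|I|=d$, then $\beta(y_I)=y_I$, and $\Theta'(y_{I-a})=1$ for all $a\ne c$. Hence $Y_I=y_I\Theta'(y_{I-c})=y_I+E_I$, as claimed.

By $(*)$ and the definition of $\Gamma_I$ for $|I|=d+1$, a term of the sum in (7) vanishes unless every $c\in I$ has $m_c(Z)>\mu$. By (C1), at most $\zeta_0r/\mu$ vertices have this property. So the terms with $I\not\subseteq W$ contribute at most a constant times $\zeta_0/\mu$ in absolute value. For small enough $\zeta_0$, the value $D_WH(S)$ is thus within $\epsilon$ of
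$$\Sigma_W=y_W+\sum_{I\subseteq W}D_{W\setminus I}\Gamma_I.$$
From here on, all functions are evaluated at $S$.

*Case $|W|\le d-2$.* Here $\Sigma_W=y_W$. Expand $D_WQ_\psi(S)$ by (2). By Lemma 6(b) and (6), the term of each regular $c$ lies in $[-\epsilon,\,s^{d-2-|W|}/\lambda+\epsilon]$. There are at most $\zeta_0r/\mu$ other terms, and they are bounded. For small $\zeta_0$, it follows that $D_WQ_\psi(S)$ lies in $[0,\,s^{d-1-|W|}/\lambda]$ up to an error $O(\epsilon)$. By (6), the number $\psi^{(|W|)}(x_W)$ lies in the same interval. Lemma 6(a) and $h=\varphi-\psi$ give the required bound.

*Case $|W|=d-1$.* Here $\Sigma_W=\Theta(y_W)\le\lambda+2$.

*Case $|W|=d$.* Lemma 1 gives $\sum_{a\in W}D_a\Gamma_{W-a}=E_W+o(1)$. Hence $\Sigma_W=Y_W+o(1)$, and $Y_W\in[-2\epsilon,1+2\epsilon]$.

*Case $|W|=d+1$.* Suppose first that $W$ has no regular vertex. Every $a\in W$ then has $m_a(S)\ge m_a(Z)-O(1/r)\ge2\mu$. So $\Gamma_W=-K$, and $\Sigma_W\le0$ by the choice of $K$.

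Otherwise let $c\in W$ be regular, and put $V=W-c$. By $(*)$ and $\Gamma_W\le0$,
$$\Sigma_W\le D_cy_V+\sum_{a\in V}D_{ac}\Gamma_{V-a}+D_c\Gamma_V.$$
By Lemma 1, both $\sum_{a\in V}D_{ac}\Gamma_{V-a}$ and $D_cE_V$ equal
$$\sum_{a\in V}\Big[\Theta''(y_{V-a})\,y_V\,y_{W-a}+\big(\Theta'(y_{V-a})-1\big)y_W\Big]+o(1).$$
Thus $\Sigma_W\le D_cY_V+o(1)$. Applying Lemma 1 once more,
$$D_cY_V=\beta'(y_V)\,y_W\prod_{a\in V}\Theta'(y_{V-a})+\sum_{a\in V}\beta(y_V)\,y_{W-a}\,\Theta''(y_{V-a})\prod_{b\in V-a}\Theta'(y_{V-b})+o(1).$$
The sets $W$ and $W-a$ contain $c$. So Lemma 6(b) and (5) give $y_W\le\epsilon$ and $y_{W-a}\in[-\epsilon,1+\epsilon]$. The first term is therefore at most $\epsilon$. In each other term, $\beta(y_V)y_{W-a}\ge-4\epsilon$ and $-O(1)\le\Theta''\le0$. Hence $\Sigma_W\le O_d(\epsilon)$. $\square$

### 3.3 Averaging over the Thresholds

Averaging turns the estimates for clustered sets into estimates for all sets of size at most $Lr$.

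**Proposition 1.** *Given $0<\epsilon\le1/L$, there is $\kappa>0$ such that the following holds for large $n$. There are an integer $r=n^{\Omega(1)}$, a fixed function $H_0$, and a random function $H_1$, all in one tame family, with the properties below. In (a) and (b), $H$ denotes $H_0$ or any outcome of $H_1$.*

*(a) For disjoint $S,W$ with $|S\cup W|\le Lr$,*
$$\begin{array}{ll}
D_WH(S)\le\epsilon&\text{if }|W|=d+1,\\[2pt]
-\epsilon\le D_WH(S)\le1+\epsilon&\text{if }|W|=d,\\[2pt]
-\epsilon s^{d-|W|}\le D_WH(S)\le(\lambda+3)s^{d-1-|W|}&\text{if }|W|<d.
\end{array}$$

*(b) Let $d\ge4$. If $a,b\notin S$ are distinct, $|S|+2\le Lr$ and $0\le z\le s$, then*
$$z\,D_{ab}H(S)\le d\,D_aH(S)+z^{d-1}+2d\,s^{d-2}/\lambda+\epsilon.$$

*(c) We have $H_0(S)\le1/\lambda+\epsilon$ whenever $|S|\le r$. With probability $1-o(1)$, some $r$-set $R$ has $H_1(R)\ge1/d!-2/\lambda-\epsilon$.*

*(d) For each fixed $S$ with $|S|\le Lr$, we have $\Pr[H_1(S)\ne H_0(S)]\le n^{-\kappa\log n}$.*

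*Proof.* Apply Lemma 7 with error $\epsilon'=\epsilon/(2L+2d)$. Then apply Lemma 4 with the resulting $\mu$ and a small $\zeta\le\zeta_0$. Define
$$H_0=\frac1J\sum_{j=1}^JH_{G_j,\emptyset},\qquad H_1=\frac1J\sum_{j=1}^JH_{G_j,T_j}.$$
For a given set, at most a $\zeta$ fraction of the indices fail to be clustered. Their terms are bounded by a constant independent of $\zeta$. We choose $\zeta$ so that they affect each averaged inequality below by at most $\epsilon/2$.

Averaging Lemma 7(b) gives the first two lines of (a), and the upper bound for $|W|=d-1$. Since $D_WH(\emptyset)=0$ for $|W|<d$, the rest of (a) follows from (2) by downward induction on $|W|$.

For (b), consider one clustered index. The function $\varphi''$ is non-decreasing on $[0,\infty)$, and $\varphi''(x)\le x^{d-2}$. Moreover,
$$\frac{\varphi'(x)}{x^{d-1}}=\int_0^1\frac{(1-u)^{d-2}}{(d-2)!}\,\varphi^{(d)}(ux)\,du$$
is non-increasing, so $x\varphi''(x)\le d\,\varphi'(x)$. Treating $x\le z$ and $x>z$ separately, we get
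$$z\varphi''(x)\le d\,\varphi'(x)+z^{d-1}.$$
Since $d\ge4$, the last line of Lemma 7(b) applies to both $\{a\}$ and $\{a,b\}$. As $x_{\{a,b\}}\le x_{\{a\}}$, it gives
$$D_{ab}H_{G,T}\le\varphi''(x_{\{a\}})+s^{d-3}/\lambda+\epsilon',\qquad\varphi'(x_{\{a\}})\le D_aH_{G,T}+s^{d-2}/\lambda+\epsilon'.$$
Combining these three inequalities and averaging proves (b).

For (c), use the last line of Lemma 7(b) with $W=\emptyset$, together with (6). For $H_0$ we have $x_\emptyset=0$. For $H_1$ and an $r$-set $R\subseteq T_1$ we have $x_\emptyset=1$, and Lemma 4(b) supplies such a set. Finally, (d) follows from Lemmas 7(a) and 4(c). $\square$

## 4 The Query Lower Bounds

It remains to make the approximate sign conditions exact and to handle sets of every size.

**Theorems 1 and 2** (restated). *For fixed $\gamma>1/2$ and $0<\delta<2\gamma-1$, the supermodular functions in $\mathcal G_\gamma^2$ are $(2\gamma-\delta)$-hard. For $d\ge4$ and fixed $\gamma\ge4d$, the supermodular functions in $\mathcal G_\gamma^d$ are $\rho_d\gamma^{d-1}$-hard.*

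*Proof.* For $d=2$, take a small $\eta>0$ and put $\alpha=2\gamma-1-5\eta>0$. For $d\ge4$, put
$$\eta=1,\qquad\alpha=\frac{\gamma}{2(d-1)!}\Big(\frac{2\gamma}{d}\Big)^{d-2}.$$
In both cases let $\lambda=\max\{1,\,8\alpha\,d!/\eta\}$. We next choose a large $M\ge2$, then a small $\epsilon$, and finally let $n\to\infty$. Constants in $O(\epsilon)$ may depend on everything chosen before $\epsilon$.

Take $H_0,H_1$ from Proposition 1 with $L=M+1$. Let $\chi(s)=1-\omega(2s/M)$. Then $\chi$ is non-increasing, equals $1$ on $[0,1]$, and vanishes on $[M,\infty)$. Let $g$ have vanishing derivatives of orders $0,\dots,d-1$ at zero, and
$$g^{(d)}(s)=1+\eta+\eta e^{-s/M}.$$
For $k\le d$, this gives
$$(1+\eta)\frac{s^{d-k}}{(d-k)!}\le g^{(k)}(s)\le(1+2\eta)\frac{s^{d-k}}{(d-k)!}.$$
Define
$$f_i(S)=\eta s+\eta s^2+g(s)+\alpha\,\chi(s)\,H_i(S)\qquad(i=0,1).$$
Let $f$ be $f_0$ or any outcome of $f_1$, with corresponding $H$. We show that $f$ is supermodular and belongs to $\mathcal G_\gamma^d$. Since $f(\emptyset)=0$, non-negativity will follow from monotonicity. Throughout, $S$ is disjoint from the set along which a difference is taken.

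*Sets with $s\ge M$.* Here $D_Wf(S)$ is an average of the $|W|$-th derivative of $\eta s+\eta s^2+g(s)$ over $[s,s+|W|/r]$. It is non-negative for $|W|=1,2$ and negative for $|W|=d+1$. The bounds on $g^{(k)}$ also give
$$(s+2/r)\,D_{ab}f\le(1+2/r)^{d-1}(1+2\eta)(d-1)\,D_af\le2\gamma\,D_af$$
for large $r$. This is the condition of Lemma 2.

*Signs for $s<M$.* By Lemma 1,
$$D_W(\chi H)=\sum_{I\subseteq W}\chi^{(|I|)}(s)\,D_{W\setminus I}H+o(1),\qquad|\chi^{(i)}|=O_d(M^{-i}).\tag{8}$$

Let $|W|=d+1$. By Proposition 1(a) and $\chi'\le0$, the terms of (8) with $|I|\le1$ are at most $O(\epsilon)$. The remaining terms are $O_d(\lambda/M^2)$. Hence
$$D_Wf\le-\frac{\eta}{eM}+O_d\Big(\frac{\alpha\lambda}{M^2}\Big)+O(\epsilon)+o(1).$$
This is negative for large $M$ and small $\epsilon$. So $f$ is $d$-th order submodular.

Let $|W|=k\in\{1,2\}$. The terms of (8) with $I\ne\emptyset$ are $O_d(\lambda s^{d-k}/M)$ in absolute value. For large $M$, their total after multiplication by $\alpha$ is at most $\eta s^{d-k}/d!$ in absolute value. Therefore
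$$D_af\ge\eta+2\eta s+\frac{s^{d-1}}{(d-1)!}+\alpha\chi D_aH-o(1),\tag{9}$$
$$2\eta-o(1)\le D_{ab}f-\alpha\chi D_{ab}H\le2\eta+(1+3\eta)\frac{s^{d-2}}{(d-2)!}+o(1).\tag{10}$$
Both $D_aH$ and $D_{ab}H$ are at least $-O(\epsilon)$. Thus $f$ is monotone and supermodular.

*Meta-submodularity for $s<M$.* Since $D_{ab}f$ is bounded, the condition of Lemma 2 follows once $2\gamma D_af-sD_{ab}f$ is at least a positive constant.

For $d=2$, inequality (10) and the choice of $\alpha$ give $D_{ab}f\le2\gamma+O(\epsilon)+o(1)$. With (9),
$$2\gamma D_af-sD_{ab}f\ge2\gamma\eta-O(\epsilon)-o(1)\ge\gamma\eta.$$

For $d\ge4$, apply Proposition 1(b) with $z=ds/(2\gamma)$, and multiply by $2\gamma/d$:
$$sD_{ab}H-2\gamma D_aH\le\Big(\frac d{2\gamma}\Big)^{d-2}s^{d-1}+\frac{4\gamma}{\lambda}s^{d-2}+O(\epsilon).$$
Combine this with (9), (10), the values of $\alpha$ and $\lambda$, and $s^{d-2}\le1+s^{d-1}$. We obtain
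$$2\gamma D_af-sD_{ab}f\ge2\gamma+\frac{2\gamma-4(d-1)-\gamma/2}{(d-1)!}\,s^{d-1}-\frac{\gamma}{2\,d!}\,(1+s^{d-1})-O(\epsilon)-o(1).$$
The right side is at least $\gamma$, because $\gamma\ge4d$. In both cases $f$ is $\gamma$-MS.

*The gap.* By Proposition 1(c), every $S$ with $|S|\le r$ satisfies
$$f_0(S)\le2\eta+\frac{1+2\eta}{d!}+\alpha\Big(\frac1\lambda+\epsilon\Big)\le\frac1{d!}+4\eta.$$
With probability $1-o(1)$, some $r$-set $R$ satisfies
$$f_1(R)\ge2\eta+\frac1{d!}+\alpha\Big(\frac1{d!}-\frac2\lambda-\epsilon\Big)\ge\frac{1+\alpha}{d!}.$$
The ratio of these bounds is $(1+\alpha)/(1+4\eta\,d!)$. For $d=2$ it equals $(2\gamma-5\eta)/(1+8\eta)$, which exceeds $2\gamma-\delta$ for small $\eta$. For $d\ge4$ it exceeds $\rho_d\gamma^{d-1}$ for a constant $\rho_d>0$.

*Indistinguishability.* Fix the random bits of an algorithm that makes at most $n^{(\kappa/2)\log n}$ queries, and run it on $f_0$. Count its output as one more query. This list of sets does not depend on $H_1$.

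The functions $f_0$ and $f_1$ agree on all sets of size at least $Mr$. On each smaller listed set, they differ with probability at most $n^{-\kappa\log n}$, by Proposition 1(d). So with probability $1-o(1)$ they agree on the whole list. The algorithm then makes the same run on $f_1$, and returns a set of value at most $1/d!+4\eta$. Averaging over the random bits completes the proof. $\square$

## 5 Matching Upper Bounds

We follow the local search analysis of [8], replacing its two Taylor estimates by interpolation. Recall that if a polynomial $\Pi$ of degree less than $k$ agrees with a smooth function $q$ at distinct points $t_1,\dots,t_k\in[0,1]$, then for each $t\in[0,1]$ there is $\xi\in[0,1]$ with
$$q(t)-\Pi(t)=\frac{q^{(k)}(\xi)}{k!}\prod_{i=1}^k(t-t_i).\tag{11}$$

**Lemma 8.** *Let $d\ge2$, $\gamma\ge1$ and $f\in\mathcal G_\gamma^d$. Let $S,T$ be nonempty sets of equal size. Then*

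*(a) $\sum_{i\in S}B_i(S)\le O_d(1)\,f(S)$, and*

*(b) $f(S\cup T)-f(S)\le O_d(\gamma^{d-1})\sum_{j\in T\setminus S}B_j(S)$.*

*Proof.* For (a), let $q(t)=F(t\mathbf 1_S)$. On $[0,1]$ we have $0\le q\le f(S)$ and $q^{(d+1)}\le0$. Interpolate $q$ at the points $0,1/d,\dots,1$. By (11), $q\ge\Pi$ just to the left of $1$, and the two agree at $1$. Hence
$$\sum_{i\in S}B_i(S)=q'(1)\le\Pi'(1)\le O_d(1)f(S).$$

For (b), let $q(t)=\frac{d}{dt}F(\mathbf 1_S+t\mathbf 1_{T\setminus S})$. Then $q\ge0$ and $q^{(d)}\le0$. The random set $R$ that defines $F$ at this point contains $S$. So meta-submodularity gives
$$q'(t)=\sum_{i,j\in T\setminus S}\mathbb E[A_{ij}(R)]\le\frac{2\gamma|T\setminus S|}{|S|}\,q(t)\le2\gamma\,q(t).$$
Thus $0\le q\le e^2q(0)$ on $[0,1/\gamma]$. Interpolate $q$ at $d$ equally spaced points spanning this interval. On $[1/\gamma,1]$, equation (11) and the Lagrange formula give $q\le\Pi\le O_d(\gamma^{d-1})\,q(0)$. Now integrate over $[0,1]$, and note that $q(0)=\sum_{j\in T\setminus S}B_j(S)$. $\square$

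**Theorem 3** (restated). *For $d\ge2$, $\gamma\ge1$ and matroids of rank $r\ge2$, local search has factor $O_d(\gamma^{d-1}(1+\gamma/r))$ on $\mathcal G_\gamma^d$. For fixed $\gamma$ there is a polynomial-time $O_d(\gamma^{d-1})$-approximation. For $d=2$ there is an $O(\gamma)$-approximation in time polynomial in $n$ and $\log\gamma$.*

*Proof.* The local search of [8] runs in time polynomial in $n$ and $\log(\gamma+1)$; see [8, Appendix D]. It returns a base $S$ such that no feasible single swap increases the value by more than $f(S)/n^2$.

Let $T$ be an optimal base. By [3], there is a bijection $\pi:S\setminus T\to T\setminus S$ such that every $S-i+\pi(i)$ is a base. For $j=\pi(i)$, local optimality gives $B_j(S-i)\le B_i(S)+f(S)/n^2$. Meta-submodularity at $S-i$ then yields
$$B_j(S)=B_j(S-i)+A_{ij}(S-i)\le\Big(1+\frac{2\gamma}{r-1}\Big)\Big(B_i(S)+\frac{f(S)}{n^2}\Big).$$
Sum over $i$, and apply both parts of Lemma 8 and $f(T)\le f(S\cup T)$. This proves the first claim. The second follows by enumerating all bases when $r<\gamma$.

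Now let $d=2$. For each non-loop element $v$, the function $B_v$ is non-negative and submodular. A non-negative submodular function can be maximized over a matroid within a factor $5$ in polynomial time [11]. Apply this algorithm to $B_v$ in the matroid obtained by contracting $v$, and call the result $R_v$.

By telescoping along $T$, some $v\in T$ and $R\subseteq T-v$ satisfy $B_v(R)\ge(f(T)-f(\emptyset))/r$. For this $v$,
$$f(R_v+v)\ge f(\emptyset)+B_v(R_v)\ge\frac{f(T)}{5r}.$$
Return the best of $S$ and the sets $R_v+v$. The factor is $O(\min\{r,\ \gamma+\gamma^2/r\})=O(\gamma)$. $\square$

## 6 Conclusions

For fixed $\gamma>1/2$, the leading term $2\gamma$ in the second-order guarantee of [8] cannot be improved with polynomially many value queries. For $d\ge4$ and large fixed $\gamma$, the corresponding optimal factor is $\Theta_d(\gamma^{d-1})$.

Two questions remain. One is to locate the second-order threshold within $[2\gamma,2\gamma+3]$. The other is to prove an $\Omega(\gamma^2)$ query lower bound for $d=3$. Our construction fails there because two adjacent vertices with many pairwise non-adjacent common neighbours have a large second difference but small marginal gains.

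## A Appendix: Preliminaries

*Proof of Lemma 1.* Since $D_W$ ignores $S\cap W$, we may take $S,W$ disjoint. On the cube $[0,1/r]^W$, define
$$\tilde p_i(t)=\sum_{I\subseteq W}D_Ip_i(S)\prod_{a\in I}t_a.$$
At the corners of the cube, this takes the values $p_i(S\cup I)$ for $I\subseteq W$. By the fundamental theorem of calculus, $D_W\Phi(p)(S)$ is the average of $\partial_W\Phi(\tilde p)$ over the cube.

Tameness gives $\partial_I\tilde p_i(t)=D_Ip_i(S)+O(1/r)$, and all these quantities are bounded. The chain rule expression is a smooth function of them, so it is bounded and Lipschitz on the relevant compact set. Both claims follow. $\square$

*Proof of Lemma 2.* The case $i=j$ follows from monotonicity. For distinct $i,j$ and any $R$, let $S=R-i-j$. Average the hypothesis for $(i,j)$ and $(j,i)$, and use supermodularity:
$$|R|\,A_{ij}(R)\le(|S|+2)A_{ij}(S)\le\gamma\big(B_i(S)+B_j(S)\big)\le\gamma\big(B_i(R)+B_j(R)\big).\qquad\square$$

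## B Appendix: Third-Order Submodular Functions

The Almost-ETH hypothesis states that, for every $\delta>0$, 3SAT on $n$ variables cannot be solved in time $O(2^{n^{1-\delta}})$. Assume this hypothesis and fix $\nu>0$. By [12, Theorem 1], no deterministic polynomial-time algorithm distinguishes graphs with an $r$-clique from graphs in which every $r$-set spans at most $\nu\binom r2$ edges.

**Proposition 2.** *Assume Almost-ETH and fix $\gamma\ge10$. No deterministic polynomial-time algorithm achieves the factor $\gamma^2/100$ for the supermodular functions in $\mathcal G_\gamma^3$ under a cardinality constraint.*

*Proof.* Let $\sigma=\gamma/4$. Given a graph, assign each vertex triple $I$ a weight $w(I)$. The weight is $1$ if $I$ spans no edge, $\sigma$ if it spans one or two edges, and $\sigma^2$ if it is a triangle. Put
$$f(S)=\sigma|S|+\sum_{I\subseteq S,\ |I|=3}w(I).$$
This function is non-negative, monotone and supermodular, and its fourth differences vanish.

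We check the condition of Lemma 2. Let $i,j\notin S$ be distinct, and let $k=|S|$. For distinct $a,b\in S$ we have $w(\{i,j,a\})\le\sigma\,w(\{i,a,b\})$. Indeed, if the first triple is a triangle, then the second contains the edge $ia$. Summing over ordered pairs $(a,b)$ gives $(k-1)A_{ij}(S)\le2\sigma B_i(S)$. For $k\ge2$, it follows that
$$(k+2)A_{ij}(S)\le8\sigma B_i(S)=2\gamma B_i(S).$$
For $k\le1$, the same bound follows from $A_{ij}(S)\le\sigma^2$ and $B_i(S)\ge\sigma$. Thus $f\in\mathcal G_\gamma^3$.

An $r$-clique has value at least $\sigma^2\binom r3$. Suppose instead that every $r$-set spans at most $\sigma^{-2}\binom r2$ edges. Then at most $3\sigma^{-2}\binom r3$ triples of any $r$-set contain an edge. Every feasible set therefore has value at most $4\binom r3+\sigma r$. This is at most $5\binom r3$ once $r$ exceeds a constant, and smaller $r$ can be handled by enumeration.

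The gap is $\sigma^2/5=\gamma^2/80$. A $\gamma^2/100$-approximation would thus distinguish the two cases. $\square$
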